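# Nearly Optimal Approximation Error Bounds via VC Dimension and Vector Balancing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Uniform approximation of functions having an integral representation with a bounded kernel is studied. The approximants are sums of $n$ computational units with coefficients of equal modulus. For a family of units with VC dimension $h$, Gnecco and Sanguineti obtained an error of order $\sqrt{h/n}$. It is shown that for symmetric positive-semidefinite kernels the same approximants achieve an error of order $\sqrt h\,\ln(2hn)/n$, with no assumption of smoothness or decay. A lower bound shows that $\sqrt h/n$ is the right order up to a logarithm when $n\ge h$. For each fixed, sufficiently large $h$, the worst-case error has the exact order $\sqrt{\ln n}/n$. For non-symmetric families with bounded Hilbert factorization constants, the exact order is $\min\{n^{-1/2},\sqrt h\,n^{-3/4}\}$. The estimates are applied to radial basis functions.

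**Keywords:** approximation error, model complexity, VC dimension, positive-semidefinite kernels, vector balancing, covering numbers.

## 1 Introduction

Many multivariable functions can be written as continuous superpositions of computational units, $f(x)=\int_XK(x,t)\lambda(t)\,dt$. To implement such a function, one replaces the integral with a sum of $n$ units. The feasibility of this replacement depends on how fast the error decreases with the model complexity $n$.

Girosi [2] estimated the uniform error through the VC dimension $h$ of the family of units. Gnecco and Sanguineti [1, Theorem 4.5] removed a logarithm from his estimate and obtained the order $\sqrt{h/n}$. Both arguments draw the centers independently, which limits the rate to $n^{-1/2}$.

Faster rates come from discrepancy theory. The results of Matoušek, Welzl, & Wernisch [3] and Matoušek [4] yield $n^{-1/2-1/(2h)}$, so the gain fades as $h$ grows. Rates close to $1/n$ were obtained by Phillips & Tai [7] and in [8, 9, 10], but under regularity assumptions on the kernel, which a bound on the VC dimension does not provide.

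In this paper we show that the VC dimension alone suffices. For kernels in the sense of [1], that is, symmetric positive-semidefinite functions, we replace $\sqrt{h/n}$ with

$$\frac1n\min\left\{\sqrt{\frac{h}{\ln(2h)}}\,\ln(2hn),\ \ 2^{h/2}\sqrt{\ln(2n)}\right\},$$

keeping the approximants of [1] unchanged (Theorem 4.4). The main new ingredient is a packing bound for linear images of subsets of a Hilbert space (Lemma 4.2). For arbitrary bounded $K$ we prove a second estimate (Theorem 4.5). It always implies the one in [1], and it improves that estimate by the factor $n^{-1/4}$ when the Hilbert factorization constants of $K$ are bounded. Both results are complemented by lower bounds.

Section 2 fixes the notation and Section 3 reviews the known bounds. Section 4 gives the tools, the upper bounds, and the lower bounds. Radial basis functions are treated in Section 5, and Section 6 says what remains open. Results quoted from the literature are stated in the Appendix.

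## 2 Notations and definitions

Let $X\subseteq\mathbb R^d$ be a Borel set and $K:X\times X\to\mathbb R$ a Borel function with $|K|\le\tau$. We write $K_x(t)\triangleq K(x,t)$. As in [1], $K$ is called a *kernel* if it is symmetric and positive-semidefinite. In that case $K(x,t)=\langle K_x,K_t\rangle$ in its reproducing kernel Hilbert space $\mathcal H_K$, and $\|K_x\|^2\le\tau$.

Also as in [1], the *VC dimension* of $\{K_x\}$ is the largest cardinality of a set shattered by the *level sets*
$$\{t\in X: K_x(t)\ge\alpha\},\qquad x\in X,\ \alpha\in\mathbb R.$$

For $\lambda\in\mathcal L_1(X)$, $f(x)=\int_XK_x(t)\lambda(t)\,dt$, and $\eta\ge0$, let
$$e_n^\eta(K,\lambda)\triangleq\inf_{t_i\in X,\ c_i\in\{-1,1\}}\ \sup_{x\in X}\left|f(x)-\frac{(1+\eta)\|\lambda\|_1}{n}\sum_{i=1}^nc_iK_x(t_i)\right|.$$
The approximation scheme of [1, 2] corresponds to $e_n\triangleq e_n^0$.

A *factorization with constant $\Gamma$* at the points $t_1,\dots,t_N$ consists of vectors $u_x$ and $v_i$ in a Euclidean space such that
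$$K_x(t_i)=\langle u_x,v_i\rangle,\qquad\|u_x\|\le\Gamma,\qquad\|v_i\|\le1\qquad(x\in X,\ i\le N).$$
We denote by $\gamma_n$ the infimum of the constants $\Gamma$ attainable at every $n$-tuple of points. Taking the $v_i$ orthonormal gives $\gamma_n\le\tau\sqrt n$. For a kernel, $\gamma_n\le\tau$.

By $\mathcal N(X,\rho,s)$ we denote the least number of closed balls of radius $s$ that cover $X$ in the pseudometric $\rho$, and by $\|T\|_{HS}$ the Hilbert–Schmidt norm of an operator $T$. The letters $C$ and $c$ stand for positive absolute constants, which may change from line to line.

## 3 Available approximation bounds

The following is the estimate to be improved.

**Theorem 3.1 (Gnecco & Sanguineti [1, Theorem 4.5]).** *If $|K|\le\tau$ and $\{K_x\}$ has VC dimension $h$, then $e_n(K,\lambda)\le C\tau\|\lambda\|_1\sqrt{h/n}$.*

It is stated in [1] for the essential supremum. All the bounds below hold for both the supremum and the essential supremum. Three other kinds of estimates are available.

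- A bounded function is, up to a constant, an integral of indicators of its level sets (see [6] for this reduction). Hence the discrepancy bound of [4] gives $e_n\le C_h\tau\|\lambda\|_1n^{-1/2-1/(2h)}$ for $h\ge2$. Half-spaces show that this exponent is optimal for general bounded $K$ [5].
- For kernels, Maurey's sampling argument [11] in $\mathcal H_K$ gives $e_n\le\tau\|\lambda\|_1n^{-1/2}$.
- For Lipschitz positive-definite kernels on $\mathbb R^d$ satisfying a decay condition, the coreset bound of [7] gives the order $\sqrt{d\ln n}/n$. Related and sharper bounds for regular kernels are in [8, 9, 10].

The method of [7, 10] needs a small net of the functions $K_x$, which regularity supplies. Finite VC dimension in the above sense does not supply one. For instance, the nondecreasing $[0,1]$-valued functions have VC dimension one, yet on $n$ points exponentially many of them are $1/n$-separated in the supremum norm.

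## 4 Improved estimates

### 4.1 Vector balancing and covering numbers

The first lemma is a version of the halving method [5], combined with chaining as in [10]. The device of appending unit vectors before balancing is taken from [13].

Given a factorization at $t_1,\dots,t_N$, define the pseudometric
$$\rho(x,y)\triangleq\inf\big\{\|u\|+\|z\| : z\in\mathbb R^N,\ K_x(t_i)-K_y(t_i)=\langle u,v_i\rangle+z_i\ \text{ for all } i\big\}.$$
It satisfies
$$\rho(x,y)\le\|u_x-u_y\|,\qquad\rho(x,y)^2\le\sum_{i=1}^N\big(K_x(t_i)-K_y(t_i)\big)^2.\tag{1}$$

**Lemma 4.1.** *Let $\{K_x\}$ have finite VC dimension. Suppose that for every $N\in\{2n,4n,8n,\dots\}$ there is $D_N>0$ such that every $N$-tuple of points admits a factorization with*
$$\Gamma+\int_0^{2\Gamma}\sqrt{\ln\mathcal N(X,\rho,s)}\,ds\le D_N.$$
*Then $e_n(K,\lambda)\le C\|\lambda\|_1\sum_N D_N/N$. The bound is achieved with $\lambda(t_i)\ne0$ and $c_i=\operatorname{sign}\lambda(t_i)$.*

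**Proof.** Assume $\|\lambda\|_1=1$. By Theorem 7.4, for a large $N=2^jn$ there is an average $\frac1N\sum_{i\le N}c_iK_x(t_i)$, with $\lambda(t_i)\neq0$ and $c_i=\operatorname{sign}\lambda(t_i)$, within $D_{2n}/(2n)$ of $f$. It suffices to show that an average of $N$ terms can be replaced by an average of half of them at a cost of at most $CD_N/N$.

Let $\mathbf e_1,\dots,\mathbf e_N$ be the standard basis of $\mathbb R^N$, and put
$$w_i\triangleq\tfrac13\big(c_{2i}(v_{2i},\mathbf e_{2i})-c_{2i-1}(v_{2i-1},\mathbf e_{2i-1})\big),\qquad i\le N/2.$$
Since $\|w_i\|\le1$, Theorem 7.1 provides random signs $\varepsilon_i$ for these vectors. Let $W\triangleq\sum_i\varepsilon_iw_i$ and
$$Z_x\triangleq\sum_i\varepsilon_i\big(c_{2i}K_x(t_{2i})-c_{2i-1}K_x(t_{2i-1})\big).$$
Then $Z_x=3\langle(u_x,0),W\rangle$, so $\mathbb E|Z_x|\le C\Gamma$. Moreover, $Z_x-Z_y=3\langle(u,z),W\rangle$ for every pair $(u,z)$ admissible in the definition of $\rho(x,y)$. Hence
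$$\mathbb Ee^{s(Z_x-Z_y)}\le e^{180s^2\rho(x,y)^2}\qquad(s\in\mathbb R).$$
By Theorem 7.2, some choice of signs has $\sup_x|Z_x|\le CD_N$.

Keep the term $2i$ if $\varepsilon_i=1$, and the term $2i-1$ otherwise. The new average differs from the old one by $Z_x/N$. $\square$

The next lemma is the central step. Its recursion is modeled on the rank-reduction argument of Nisan & Wigderson [14] in communication complexity. Here the squared Hilbert–Schmidt norm replaces the rank, and nearly constant submatrices are obtained from the VC dimension.

**Lemma 4.2.** *Let $S$ be a finite nonempty subset of the unit ball of a Hilbert space. Suppose that the sets $\{y\in S:\langle u,y\rangle\ge\alpha\}$, with $u\in S$ and $\alpha\in\mathbb R$, have VC dimension at most $h$, where $h\ge1$. Let $R_0\ge1$, and let $T$ be a linear operator with $\|T\|_{HS}^2\le R_0$ and $\|T(u-u')\|\ge1$ for all distinct $u,u'\in S$. Then*
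$$\ln|S|\le C\,\frac{h\ln^2(2hR_0)}{\ln(2h)}.$$

**Proof.** Put $\theta\triangleq1/(8\sqrt h)$ and $\delta\triangleq1/\lceil20R_0/\theta^2\rceil$. Call a pair $(S,T)$ *admissible* if it satisfies the hypotheses, and write $R\triangleq\|T\|_{HS}^2$. We claim that every admissible pair yields an admissible pair $(S',T')$, with $S'\subseteq S$, of one of two types:

- (a) $|S'|\ge(\delta/2)|S|$ and $\|T'\|_{HS}^2\le(1-\theta)R$;
- (b) $|S'|\ge(c\delta^3)^{2h}|S|$ and $\|T'\|_{HS}^2\le R/(2\sqrt h)$.

*Step 1: a nearly constant submatrix.* Let $\mu$ be the uniform probability on $S$. Split $[-1,1]$ into $1/\delta$ intervals of length $2\delta$, each closed on the left. For every $u\in S$, choose one of them, $I_u$, such that
$$B_u\triangleq\{y\in S:\langle u,y\rangle\in I_u\}$$
has $\mu(B_u)\ge\delta$. The set $B_u$ is the difference of two level sets.

By Theorem 7.3 ii), there is a list of at most $(C/\delta^3)^h$ sets such that every level set differs from one of them by measure at most $\delta^3/4$. Group the points $u$ according to the two members of the list that approximate their two level sets. The largest group $A$ satisfies
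$$|A|\ge(c\delta^3)^{2h}|S|,\qquad\mu(B_u\triangle B_{u'})\le\delta^3\quad(u,u'\in A).$$

Fix $u_0\in A$ and let $B\triangleq B_{u_0}$. Let $y$ be uniform on $B$, with mean $\bar y$ and covariance operator $\Sigma$. For every $u\in A$, the probability that $y\notin B_u$ is at most $\delta^2$. The distance of $\langle u,y\rangle$ from the midpoint of $I_u$ is at most $\delta$ on $B_u$ and at most $2$ elsewhere. Therefore
$$\langle\Sigma u,u\rangle=\operatorname{Var}\langle u,y\rangle\le5\delta^2\qquad(u\in A).\tag{2}$$

*Step 2: splitting the operator.* Let $\Pi$ be the orthogonal projection onto the span of the eigenvectors of $\Sigma$ with eigenvalues larger than $\delta$. By (2), every $u\in A$ has $\|\Pi u\|^2\le5\delta$, and so $\|T\Pi u\|\le\sqrt{5\delta R}\le\theta/2$. Thus
$$\|T(I-\Pi)(u-u')\|\ge1-\theta\quad\text{for distinct }u,u'\in A.\tag{3}$$

On the other hand, $(I-\Pi)\Sigma$ has norm at most $\delta$, so $\mathbb E\|T(I-\Pi)(y-\bar y)\|^2\le\delta R$. By Markov's inequality, there is $B'\subseteq B$ with $|B'|\ge|B|/2$ on which $\|T(I-\Pi)(y-\bar y)\|\le\sqrt{2\delta R}\le\theta/2$. Thus
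$$\|T\Pi(y-y')\|\ge1-\theta\quad\text{for distinct }y,y'\in B'.\tag{4}$$

Now use the identity $\|T\Pi\|_{HS}^2+\|T(I-\Pi)\|_{HS}^2=R$. If $\|T\Pi\|_{HS}^2\le(1-\theta)^3R$, take $S'=B'$ and $T'=T\Pi/(1-\theta)$. By (4), this pair has type (a).

Otherwise $\|T(I-\Pi)\|_{HS}^2\le3\theta R$. Take $S'=A$ and $T'=T(I-\Pi)/(1-\theta)$. Since $\theta\le1/8$, we have $\|T'\|_{HS}^2\le4\theta R$, so by (3) this pair has type (b). The VC hypothesis passes to subsets, and the claim follows.

*Step 3: iteration.* Apply the claim until $R<1/4$. The remaining set is then a single point, since $\|T(u-u')\|\le2\sqrt R<1$.

Put $\ell\triangleq\ln(2hR_0)$, so that $\ln(1/\delta)\le C\ell$. There are at most $C\sqrt h\,\ell$ steps of type (a), each decreasing $\ln|S|$ by at most $C\ell$. There are at most $C\ell/\ln(2h)$ steps of type (b), each decreasing it by at most $Ch\ell$. Since $\sqrt h\le Ch/\ln(2h)$, the lemma follows. $\square$

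Without symmetry we use the following weaker estimate. Logarithm-free bounds of this kind belong to the theory of Rudelson & Vershynin [15]; we include a direct proof.

**Lemma 4.3.** *Let $F$ be a family of $[0,1)$-valued functions on a finite probability space $(\Omega,\mu)$, with VC dimension at most $h$. Then $\ln\mathcal N(F,\mathcal L_2(\mu),s)\le Ch/s$ for every $s>0$.*

**Proof.** We first count the restrictions of the functions $\lfloor2^jg\rfloor$, $g\in F$, to $m$ sample points. The values of $\lfloor2^ig\rfloor$ split the sample into $2^i$ classes, possibly empty. On each class, $\lfloor2^{i+1}g\rfloor$ is determined by one level set. By Theorem 7.3 i) and the concavity of the logarithm, the logarithm of the number of restrictions is at most
$$\sum_{i<j}2^ih\Big(1+\ln\big(1+\tfrac{m}{2^ih}\big)\Big)\le2^jh\Big(3+\ln\big(1+\tfrac{m}{2^jh}\big)\Big).$$

Let $d_j(g,g')\triangleq\mu\{\lfloor2^jg\rfloor\ne\lfloor2^jg'\rfloor\}$. Suppose that $M\ge2$ functions have pairwise $d_j$-distances larger than $p$. With positive probability, a sample of $m=\lceil2p^{-1}\ln M\rceil$ independent points distinguishes all of them. So $y\triangleq\ln M/(2^jh)$ satisfies $y\le3+\ln(2+2y/p)$, which gives $y\le C\ln(e/p)$. Consequently, for $0<p\le1$, the family $F$ splits into at most $\exp(C2^jh\ln(e/p))$ cells of $d_j$-diameter at most $2p$.

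Take these partitions for $j=1,\dots,k$, with $p=8^{j-k}$. Their common refinement has at most $\exp(Ch2^k)$ cells. For $g,g'$ in one cell, classify the points of $\Omega$ by the first $j$ at which the integer parts differ. This gives
$$\|g-g'\|_{\mathcal L_2(\mu)}^2\le4^{-k}+\sum_{j=1}^k4^{1-j}\cdot2\cdot8^{j-k}\le17\cdot4^{-k}.$$
For $s<1$, take the least $k$ with $\sqrt{17}\,2^{-k}\le s$. For $s\ge1$, one ball suffices. $\square$

### 4.2 Approximation bounds

Our main result improves Theorem 3.1 for kernels.

**Theorem 4.4.** *Let $K$ be a kernel with $|K|\le\tau$, let $\{K_x\}$ have VC dimension at most $h$, and let $f(x)=\int_XK_x(t)\lambda(t)\,dt$ with $\lambda\in\mathcal L_1(X)$. For every positive integer $n$ there exist $t_1,\dots,t_n\in X$ and $c_1,\dots,c_n\in\{-1,1\}$ such that*
$$\sup_{x\in X}\left|f(x)-\frac{\|\lambda\|_1}{n}\sum_{i=1}^nc_iK_x(t_i)\right|\le\frac{C\tau\|\lambda\|_1}{n}\min\left\{\sqrt{\frac h{\ln(2h)}}\,\ln(2hn),\ 2^{h/2}\sqrt{\ln(2n)}\right\}.$$
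*If $\lambda\ge0$, all the $c_i$ can be taken equal to $1$.*

**Proof.** Assume $\tau=1$. Given $t_1,\dots,t_N$, let $P$ be the orthogonal projection of $\mathcal H_K$ onto the span of the $K_{t_i}$. The vectors $v_i=K_{t_i}$ and $u_x=PK_x$ form a factorization with $\Gamma=1$. We bound $\mathcal N(X,\rho,s)$ for $0<s\le2$ in two ways.

i) Let $x_1,\dots,x_M$ have pairwise $\rho$-distances larger than $s$. By (1), Lemma 4.2 applies to $S=\{K_{x_1},\dots,K_{x_M}\}$, $T=P/s$, and $R_0=4N/s^2$. A maximal separated set is a net, so
$$\sqrt{\ln\mathcal N(X,\rho,s)}\le C\sqrt{h/\ln(2h)}\,\ln(8hN/s^2).$$
Lemma 4.1 therefore applies with $D_N=C\sqrt{h/\ln(2h)}\,\ln(2hN)$. Summing over $N=2n,4n,\dots$ gives the first bound.

ii) Consider the sets $\{(t,r)\in X\times\mathbb R:K_x(t)\ge r\}$, $x\in X$. We show by Assouad's duality argument [16] that their VC dimension is less than $2^{h+1}$. Suppose that they shatter pairs $(t_J,r_J)$ indexed by the subsets $J$ of $\{1,\dots,h+1\}$. Then there are $x_1,\dots,x_{h+1}$ such that $K(x_i,t_J)\ge r_J$ exactly when $i\in J$. By symmetry, the level sets $\{K_{t_J}\ge r_J\}$ shatter these $h+1$ points, a contradiction.

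Apply Theorem 7.3 i) to the pairs $(t_i,r)$, where $r\in[-1,1]$ is a multiple of $s/\sqrt N$. There are at most $4N^{3/2}/s$ such pairs. If $x$ and $y$ give the same trace on them, then $\rho(x,y)\le s$ by (1). Hence
$$\ln\mathcal N(X,\rho,s)\le2^{h+1}\ln(1+4N^{3/2}/s).$$
Lemma 4.1 with $D_N=C2^{h/2}\sqrt{\ln N}$ gives the second bound. $\square$

The next theorem requires neither symmetry nor positive-semidefiniteness. Since $\gamma_n\le\tau\sqrt n$, it contains Theorem 3.1.

**Theorem 4.5.** *Let $|K|\le\tau$, and let $\{K_x\}$ have VC dimension at most $h$. For every $\lambda\in\mathcal L_1(X)$ and every positive integer $n$,*
$$e_n(K,\lambda)\le C\|\lambda\|_1\frac{\sqrt{h\,\tau\,\gamma_n}}{n^{3/4}}.$$

**Proof.** We may assume $\gamma_n>0$, as otherwise $K=0$. Split $N=2^jn$ points into $N/n$ blocks of size $n$, and take the orthogonal sum of factorizations of the blocks. This is a factorization with constant $\Gamma=2\gamma_n\sqrt{N/n}\le2\tau\sqrt N$.

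Apply Lemma 4.3 to the functions $(K_x+\tau)/(3\tau)$ and the uniform measure on the $N$ points. By (1), $\ln\mathcal N(X,\rho,s)\le Ch\tau\sqrt N/s$. Hence
$$\Gamma+\int_0^{2\Gamma}\sqrt{\ln\mathcal N(X,\rho,s)}\,ds\le C\big(h\tau\sqrt N\,\Gamma\big)^{1/2}\le C\sqrt{h\tau\gamma_n}\;N^{1/2}n^{-1/4}.$$
Lemma 4.1 concludes the proof. $\square$

In Theorems 3.1, 4.4, and 4.5, the moduli of the coefficients add up to exactly $\|\lambda\|_1$. If a fixed relative excess is allowed, then for kernels the VC dimension is no longer needed.

**Proposition 4.6.** *For every kernel with $|K|\le\tau$, every $\lambda\in\mathcal L_1(X)$, every $0<\eta\le1$, and every $n$,*
$$e_n^\eta(K,\lambda)\le\frac{4\tau\|\lambda\|_1}{\eta n}.$$

The proof combines Maurey's sampling with Novikoff's perceptron argument [17]. The gain of a factor $n^{-1/2}$ through greedy corrections is known for unrestricted coefficients (see [18] and [19, Theorem 8]). The point here is the dependence on $\eta$ for coefficients of equal modulus, which will turn out to be sharp.

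**Proof.** Assume $\tau=\|\lambda\|_1=1$, and put $\omega\triangleq(1+\eta)/n$ and $m\triangleq\lfloor1/\omega\rfloor$. The function $f$ represents the functional $g\mapsto\int g\lambda$ on $\mathcal H_K$, so $\|f\|\le1$. Draw $t_1,\dots,t_m$ independently with density $|\lambda|$, and let
$$r\triangleq f/\omega-\sum_{i\le m}\operatorname{sign}(\lambda(t_i))K_{t_i}.$$
Then $\mathbb E\|r\|^2\le(1/\omega-m)^2+m\le1/\omega$. Fix an outcome with $\|r\|^2\le1/\omega$.

Let $b\triangleq(1+1/\eta)/2$. As long as some $x$ has $|r(x)|>b$, replace $r$ with $r-\operatorname{sign}(r(x))K_x$. Each replacement decreases $\|r\|^2$ by more than $2b-1=1/\eta$. So the process stops with at most $m+\eta/\omega\le n$ terms in total.

Complete these to $n$ terms by adding cancelling pairs and at most one further term. The error is at most $\omega(b+1)\le4/(\eta n)$. $\square$

### 4.3 Lower bounds

The examples below are built on finite sets. They are transferred to $X=[0,1)$ by replacing points with intervals on which $K$ and $\lambda$ are constant. This preserves the errors, the VC dimension, the constants $\gamma_n$, and the property of being a kernel.

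The first example uses the signed paths of a binary tree, a known source of large discrepancy [20, 21]. We embed it in a kernel of small VC dimension, all of whose points are allowed as centers.

**Theorem 4.7.** *There is an absolute constant $h_0$ such that the following hold for every positive integer $n$.*

*i) For every $h\ge h_0$ there are a kernel $K$, with $|K|\le1$ and VC dimension at most $h$, and $\lambda\ge0$ with $\|\lambda\|_1=1$, such that*
$$e_n(K,\lambda)\ge c\min\left\{\frac1{\sqrt n},\ \frac1n\sqrt{\frac{h\ln(2hn)}{\ln(2h)}}\right\}.$$

*ii) For every $n^{-1/2}\le\eta\le1$ there are a kernel $K$ with $|K|\le1$, and $\lambda\ge0$ with $\|\lambda\|_1=1$, such that $e_n^\eta(K,\lambda)\ge c/(\eta n)$.*

**Proof.** *The construction.* Take $p$ groups of $q$ complete binary trees of depth $L$. Let $V$ be the set of all internal vertices, and assume $|V|=pq(2^L-1)\le n$. Let $\mathbf e_0$ and $\mathbf e_v$, $v\in V$, be orthonormal. For a leaf $z$, put $\pi_z\triangleq\sum_v\pm\mathbf e_v$, where $v$ runs over the ancestors of $z$, and the sign is positive when the path to $z$ turns right at $v$.

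Let $Y$ be the set of tuples $y=(y_1,\dots,y_p)$ of leaves, one from each group. On $\{o\}\cup V\cup Y$, where $o$ is an extra point, define
$$\Phi(o)=\mathbf e_0,\qquad\Phi(v)=\mathbf e_0+\mathbf e_v,\qquad\Phi(y)=\frac1{\sqrt{pL}}\sum_{i=1}^p\pi_{y_i}.$$
Let $K(x,t)\triangleq\langle\Phi(x),\Phi(t)\rangle$. This kernel is bounded by $2$; dividing it by $2$ affects only the constants.

For $0\le\eta\le1$, put $\omega\triangleq(1+\eta)/n$. Let $\lambda$ be the probability with mass $\omega/2$ at each $v\in V$ and the remaining mass at $o$.

*The error.* Consider any approximant. Let $\omega E$ be its error, and let $m$ be the number of its centers that lie in $Y$. Evaluation at $o$ gives $1/\omega-(n-m)\le E$, so $m\le E+\eta n$. The residual, divided by $\omega$, is represented by a vector
$$w_0\mathbf e_0+\sum_{v\in V}w_v\mathbf e_v-\sum_{t_i\in Y}c_i\Phi(t_i),\qquad w_v\in\tfrac12+\mathbb Z.$$

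In each group choose a tree uniformly at random. Descend from its root, turning right at $v$ exactly when $w_v>0$. The resulting $y\in Y$ satisfies $\langle\sum_vw_v\mathbf e_v,\Phi(y)\rangle\ge\sqrt{pL}/2$. Also, $\mathbb E|\langle\Phi(y),\Phi(y')\rangle|\le1/q$ for each fixed $y'\in Y$. Evaluating at $y$ and averaging, we get $E\ge\sqrt{pL}/2-m/q$. Hence
$$2E\ge\tfrac12\sqrt{pL}-\eta n/q.\tag{5}$$

*The VC dimension when $q=1$.* Let $Z$ be a set of $M\ge1$ points. In the $i$-th tree, mark the vertices that belong to $Z\cap V$ and the $i$-th leaves of the tuples in $Z\cap Y$. Call a vertex *special* if it is the root, or is marked, or has marked vertices in both of its subtrees. Each tree has at most $2M$ special vertices.

Let $g_v$ be the restriction of $\langle\mathbf e_v,\Phi(\cdot)\rangle$ to $Z$. For a vertex $w$ of the $i$-th tree, let $\chi_w$ be the indicator of the tuples in $Z\cap Y$ whose $i$-th leaf lies in the subtree rooted at $w$. For a special vertex $w$, let $\mathcal W_w$ be the span of the following functions:

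- the signed sum of the $g_v$ along the path strictly above $w$;
- if $w$ is internal, $g_w$ and the two functions $\chi_{w'}$ for the children $w'$ of $w$.

Let $v$ be a non-special internal vertex, $w$ its nearest special ancestor, and $w'$ the child of $w$ leading to $v$. The marked vertices below $v$ are either none, or all those below $w'$, and they lie on one side of $v$. So $g_v\in\{0,\pm\chi_{w'}\}$.

It follows that every $g_v$, and the restriction of every $\langle\pi_z,\Phi(\cdot)\rangle$, belongs to some $\mathcal W_w$. For the latter, take the last special vertex on the path to $z$. Thus each $K_x|_Z-\alpha$ lies in one of at most $(2M)^p$ spaces
$$\operatorname{span}\{1,K_o|_Z\}+\mathcal W_{w_1}+\dots+\mathcal W_{w_p},$$
where $w_i$ is special in the $i$-th tree. These spaces have dimension at most $4p+2$.

If $Z$ is shattered, Theorem 7.3 i) and iii) give $2^M\le(2M)^p(M+1)^{4p+2}$. So the VC dimension is at most $Cp\ln(2p)$. If also $L=1$, then $K$ has rank $p+1$ and the VC dimension is at most $p+2$.

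*Choice of the parameters.* For i), take $\eta=0$ and $q=1$. If $n\le h^2$, take $L=1$ and $p=\min\{n,h-2\}$, and note that $\ln(2hn)\le3\ln(2h)$. If $n>h^2$, take $p=\lfloor ch/\ln(2h)\rfloor$ with $c$ small, and $L=\lfloor\log_2(n/p)\rfloor$. For $h_0$ large we have $p\ge1$ and $L\ge c\ln(2hn)$. In both cases (5) gives the assertion.

For ii) with $\eta\le1/8$, take $L=1$, $p=\lfloor(8\eta)^{-2}\rfloor\le n$, and $q=\lfloor n/p\rfloor$. Then $\eta n/q\le2\eta p\le\sqrt p/4$, and (5) gives $E\ge\sqrt p/8\ge c/\eta$. For $\eta>1/8$, take the identity kernel on $n+1$ points and uniform $\lambda$. Some point is not a center, so the error is at least $1/(n+1)$. $\square$

By Theorems 4.4 and 4.7 i), for each fixed $h\ge h_0$ the worst-case error over kernels has the exact order $\sqrt{\ln n}/n$.

The next result shows that Theorem 4.5 is sharp when the factorization constants are bounded. So a Hilbert factorization cannot replace the kernel hypothesis in Theorem 4.4. The averaging over directions in its proof follows the Fourier method of geometric discrepancy [5].

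**Theorem 4.8.** *For all integers $h\ge2$ and $n\ge1$, there are $K$ and $\lambda$ with $|K|\le1$, $\sup_m\gamma_m\le1$, VC dimension at most $h$, and $\|\lambda\|_1=1$, such that*
$$\sup_x\Big|f(x)-\sum_{i=1}^na_iK_x(t_i)\Big|\ge c\min\big\{n^{-1/2},\ \sqrt h\,n^{-3/4}\big\}$$
*for all centers $t_i$ and all real coefficients $a_i$.*

**Proof.** *The construction.* Let $p,a$ be positive integers and $b\triangleq pa$. The centers are the $N=b^2$ integer triples $t=(i,j,k)$ with $1\le i\le p$, $1\le j\le a$, and $1\le k\le b$. Let $\phi(y)\triangleq\sin(2\pi y)/(2\pi)$ on $[0,1]$, and $\phi\triangleq0$ elsewhere. For $x=(\theta,s,\sigma)$, with $\theta,s\in[0,1]$ and $\sigma_{il}\in\{-1,1\}$, put
$$K_x(t)\triangleq\frac1{4b}\Big(y+\sum_{l\in\mathbb Z}\sigma_{il}\,\phi(y-l)\Big),\qquad y=k-\theta j-s.$$

The expression in parentheses is continuous, nondecreasing in $y$, and onto $\mathbb R$. So every level set has the form $\{(i,j,k):k-\theta j-\alpha_i\ge0\}$. By Theorem 7.3 iii), the VC dimension is at most $p+1$.

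Let $z_x\in\mathbb R^N$ have the entries $b^{-1}\sum_l\sigma_{il}\phi(y-l)$, so that $\|z_x\|\le1$. The vectors
$$u_x=\tfrac12(1,-\theta,-s,z_x),\qquad v_t=\tfrac12(k/b,\,j/b,\,1/b,\,\mathbf e_t)$$
have norm at most one, and $K_x(t)=\langle u_x,v_t\rangle$. Hence $|K|\le1$ and $\sup_m\gamma_m\le1$.

*A seminorm.* For $w\in\mathbb R^N$, define
$$W_i(\theta,s)\triangleq\sum_{j,k}w_{ijk}\,\phi(k-\theta j-s),\qquad\|w\|_*\triangleq\frac1b\sum_{i=1}^p\int_0^1\!\!\int_{\mathbb R}|W_i(\theta,s)|\,ds\,d\theta.$$
Choose $\sigma_{il}=\pm\operatorname{sign}W_i(\theta,s+l)$, with the common sign agreeing with the contribution of the term $y$. Averaging over $\theta,s\in[0,1]$ gives
$$\sup_x\Big|\sum_tw_tK_x(t)\Big|\ge\tfrac14\|w\|_*.\tag{6}$$

Let $P_i(\zeta,\xi)\triangleq\sum_{j,k}w_{ijk}e^{2\pi\mathrm i(j\zeta-k\xi)}$ and $Q_i(\xi)\triangleq\int_0^1|P_i(\zeta,\xi)|^2d\zeta$. Each $Q_i$ is $1$-periodic, and $\sum_i\int_0^1Q_i=\|w\|^2$. Write $\hat\phi(\xi)=\int\phi(y)e^{-2\pi\mathrm i\xi y}dy$. Since $\phi$ is Lipschitz, compactly supported, and has integral zero, $|\hat\phi(\xi)|\le C\min\{|\xi|,|\xi|^{-1}\}$. Plancherel's identity and periodicity in $\zeta$ give
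$$\sum_i\iint W_i^2=\sum_i\int_{\mathbb R}|\hat\phi(\xi)|^2\int_0^1|P_i(\theta\xi,\xi)|^2d\theta\,d\xi\le\sum_i\int_{\mathbb R}|\hat\phi(\xi)|^2\Big(1+\frac1{|\xi|}\Big)Q_i(\xi)\,d\xi\le C\|w\|^2.$$
Each $W_i(\theta,\cdot)$ is supported in $[-a,b]$. By the Cauchy–Schwarz inequality,
$$\|w\|_*\le C\sqrt{p/b}\,\|w\|=C\|w\|/\sqrt a.\tag{7}$$

Let $g$ be a standard Gaussian vector in $\mathbb R^N$. For $w=g$, the variable $W_i(\theta,s)$ has a variance $\nu(\theta,s)\le a$, and $\int\nu(\theta,s)\,ds=ab\|\phi\|_2^2$. Since $\sqrt\nu\ge\nu/\sqrt a$,
$$M\triangleq\mathbb E\|g\|_*\ge cp\sqrt a.\tag{8}$$

*Distance from sparse vectors.* For every fixed $z\in\mathbb R^N$, symmetry and convexity give $\mathbb E\|g-z\|_*\ge M$. By (7), (8), and Theorem 7.5,
$$\operatorname{Prob}\{\|g-z\|_*\le M/2\}\le e^{-cp^2a^2}=e^{-cN}.$$
For $N\ge n$, the vectors with at most $n$ nonzero entries and seminorm at most $5M$ have an $M/4$-net of cardinality at most $\binom Nn41^n$, by the usual volume estimate. If $N\ge C_0n$, with $C_0$ a large absolute constant, this cardinality is less than $e^{cN}/2$.

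With probability at least $1/2$, we have both $\|g\|_*\le4M$ and $\|g\|_1\le4N$. So some $g$ with these two properties is farther than $M/2$ from the whole net. This $g$ satisfies $\|g-z\|_*\ge M/4$ for every $z$ with at most $n$ nonzero entries.

Take $\lambda=g/\|g\|_1$. By (6) and (8), every $n$-term approximant has error at least $cM/N\ge c\sqrt p\,b^{-3/2}$. Now choose
$$b_0=\lceil\sqrt{C_0n}\,\rceil,\qquad p=\min\{h-1,b_0\},\qquad a=\lceil b_0/p\rceil.$$
Then $b_0\le b\le2b_0$, which gives the stated bound. Finally, by compactness, finitely many parameters $x$ attain at least half of the supremum in (6) for every $w$. We retain only these. $\square$

If $\sup_m\gamma_m\le1$, independent signs in the proof of Lemma 4.1 give $\mathbb E\sup_x|Z_x|\le\sqrt{2N}$, and hence $e_n\le C\|\lambda\|_1n^{-1/2}$. Together with Theorem 4.5, this shows that the order in Theorem 4.8 is exact for all $n\ge1$ and $h\ge2$.

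## 5 Application to radial-basis-functions approximation schemes

Let $X=\mathbb R^d$. If a kernel is a nonincreasing function of $\|x-t\|$, its proper nonempty level sets are balls. So Theorem 4.4 applies with $h=d+1$, whatever the continuity or decay of the kernel.

One example is the Bessel potential $\beta_r$, $r>d$. It has the representation [1, Section 5]
$$\beta_r(x)=\beta_r(0)\,\mathbb E\,e^{-\|x\|^2/(4G)},\tag{9}$$
where $G$ has the Gamma distribution with shape $\nu=(r-d)/2$ and scale one. For $f=\beta_r*\lambda$, Theorem 4.4 replaces the rate $n^{-1/2}$ of [1, Corollary 5.1] with $\sqrt d\,\ln(2dn)/n$. With doubled coefficients, Proposition 4.6 gives the error $4\beta_r(0)\|\lambda\|_1/n$.

For Gaussians with varying widths, [1, Corollary 5.2] gives the order $\sqrt{(d+3)/n}$. After rescaling the common coefficient, both the exponent and the dependence on $d$ can be improved.

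**Corollary 5.1.** *Let $r\ge d+1$, $f=\beta_r*\lambda$ with $\lambda\in\mathcal L_1(\mathbb R^d)$, and $\Lambda\triangleq\beta_r(0)\|\lambda\|_1$. For every $n\ge2$ there exist $t_i\in\mathbb R^d$, $b_i>0$, and $c_i\in\{-1,1\}$ such that*
$$\sup_{x\in\mathbb R^d}\Big|f(x)-\frac{2\Lambda}{n}\sum_{i=1}^nc_ie^{-b_i\|x-t_i\|^2}\Big|\le C\Lambda\frac{\ln^2n}{n}.$$

**Proof.** Markov's inequality gives $\operatorname{Prob}\{G>\nu n\}\le1/n$. Chernoff's bound gives $\operatorname{Prob}\{G<\nu/(en^2)\}\le n^{-2\nu}\le1/n$. So, except with probability at most $2/n$, the variable $b=1/(4G)$ lies in one of at most $C\ln n$ disjoint intervals $(b_0/2,b_0]$.

On such an interval, for every $y\ge0$,
$$e^{-by}=\sum_{l\ge0}\Big(1-\frac b{b_0}\Big)^le^{-b_0y}\frac{(b_0y)^l}{l!}.$$
The terms with $l\ge k\triangleq\lceil\log_2n\rceil$ add up to at most $1/n$. By Carathéodory's theorem, the law of $b$ restricted to the interval can be replaced by a positive measure on it with at most $k$ atoms and the same moments of orders $0,\dots,k-1$. By (9), we obtain $J\le C\ln^2n$ atoms $b_j$, with weights $p_j$ satisfying $1-2/n\le\sum_jp_j\le1$, such that
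$$\sup_x\Big|\frac{\beta_r(x)}{\beta_r(0)}-\sum_{j=1}^Jp_je^{-b_j\|x\|^2}\Big|\le\frac4n.$$

Choose nonnegative integers $n_j$ with sum $n$ and $\sum_j|p_j-n_j/n|\le CJ/n$. For each $n_j>0$, apply Proposition 4.6 with $\eta=1$ and $n_j$ terms to the kernel $e^{-b_j\|x-t\|^2}$ and the density $(n_j/n)\beta_r(0)\lambda$. The coefficients are $\pm2\Lambda/n$, and the error is at most $4\Lambda/n$. Summing over $j$ completes the proof. $\square$

## 6 Discussion

*Tightness.* For $n\ge h\ge h_0$, the first bound of Theorem 4.4 exceeds the lower bound of Theorem 4.7 i) by a factor of order $\sqrt{\ln(2hn)}$. The second bound closes this gap for each fixed $h$, but with a constant exponential in $h$. We have not determined the exact logarithmic factor uniformly in $h$.

*The role of positive-semidefiniteness.* In Lemma 4.2, the points of $A$ act as linear functionals and those of $B$ as their arguments. The recursion can continue in either set because both lie in the same subset of one Hilbert space. Theorem 4.8 shows that without this structure the exponent drops from $1$ to $3/4$.

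*Discrete measures.* The proofs remain valid when $\lambda(t)\,dt$ is replaced by a finite signed measure. In particular, for $0<\varepsilon<1/2$, every average of finitely many functions $K(\cdot,t)$ can be approximated uniformly within $\varepsilon\tau$ by an average of $O(\sqrt h\,\varepsilon^{-1}\ln(2h/\varepsilon))$ of them, repetitions being allowed. This is a coreset bound of the type in [7] for every bounded kernel with VC dimension $h$.

## 7 Appendix

**Theorem 7.1 (Gram–Schmidt walk [12]).** *For vectors $w_1,\dots,w_m$ of norm at most one in a Euclidean space, there are random signs $\varepsilon_i$ such that $\mathbb E\exp\langle u,\sum_i\varepsilon_iw_i\rangle\le\exp(20\|u\|^2)$ for every vector $u$.*

**Theorem 7.2 (Dudley's integral [22]).** *Let $(Z_x)_{x\in X}$ be a process on a finite probability space and $\rho$ a pseudometric on $X$. Suppose that $\mathbb Ee^{s(Z_x-Z_y)}\le e^{A^2s^2\rho(x,y)^2}$ for all $x,y\in X$ and $s\in\mathbb R$. Then, for every $x_0\in X$,*
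$$\mathbb E\sup_x|Z_x-Z_{x_0}|\le CA\int_0^{\operatorname{diam}X}\sqrt{\ln\mathcal N(X,\rho,s)}\,ds.$$

**Theorem 7.3 (VC classes [23, 24]).**

*i) (Sauer) A class of sets with VC dimension at most $h\ge1$ has at most $\sum_{l\le h}\binom ml$ traces on $m$ points. This sum is at most $(m+1)^h$ and at most $(e(1+m/h))^h$.*

*ii) (Haussler) For every probability measure and $0<\delta\le1$, any subfamily of such a class whose pairwise symmetric differences have measure at least $\delta$ has at most $(C/\delta)^h$ members.*

*iii) If $g_0$ is a function and $\mathcal W$ is an $m$-dimensional linear space of functions, then the sets $\{g_0+g\ge0\}$, $g\in\mathcal W$, have VC dimension at most $m$.*

**Theorem 7.4 (Uniform law of large numbers [24]; see also [1, 2]).** *Let $K$ be bounded and Borel, with finite VC dimension, and let $\|\lambda\|_1=1$. If $t_1,t_2,\dots$ are independent with density $|\lambda|$, then*
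$$\sup_x\Big|f(x)-\frac1N\sum_{i\le N}\operatorname{sign}(\lambda(t_i))K_x(t_i)\Big|\to0\quad\text{in probability}.$$

**Theorem 7.5 (Gaussian concentration [22]).** *If $g$ is a standard Gaussian vector and $F$ is $L$-Lipschitz, then $\operatorname{Prob}\{F(g)\le\mathbb EF(g)-s\}\le e^{-cs^2/L^2}$ for every $s>0$.*
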